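# Online Decision Making with Weighted-History Dependent Costs: The Minimax Regret of Every Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when each stage cost depends on a weighted average of past decisions. Existing regret bounds for this problem depend only on the length of the memory. We determine the minimax regret for every choice of weights, every horizon and every number of actions, up to factors logarithmic in the horizon. The answer is an explicit function of the mean lag and of a Bode-type integral of the frequency response, and a deterministic polynomial-time algorithm attains it. Every fading memory costs only an additive term, its mirror image can multiply the regret by the square root of its length, and infinitely many rates lie in between. The same formula gives the regret of online control of stable multivariable plants with saturating inputs against steady states, up to an additive transient term.

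## 1 Introduction

In classical online optimization, a learner commits to a decision, is shown a cost function, and pays for that decision alone. With $n$ actions and $T$ stages, the optimal regret is of order $\sqrt{T\ln n}$ [Cesa-Bianchi and Lugosi (2006)]. Hebbar and Langbort (2023) asked what happens when the cost is charged to the average of the last $H$ decisions. They proved an $O(\sqrt{HT\ln n})$ upper bound and an $\Omega(H)$ lower bound. They left open the true dependence on $H$, unequal weights, and nonlinear costs.

Two variants of their motivating scenarios show why the weights deserve attention. The audience of a media outlet forgets gradually, so recent content counts most. A manufacturer's investments take time to mature, so older decisions count most. The two memories may have the same length, and known bounds then treat them alike.

**Q1:** *Does the shape of a memory affect the regret, or only its length?*

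The outlet can try to shed its reputation quickly by overcorrecting. It cannot, however, devote more than all of its airtime to one topic, or less than none. A controller with a saturating actuator faces the same limit.

**Q2:** *How much of its memory can a learner cancel when its decisions are constrained?*

A worst-case bound over all memories of a given length cannot settle either question. So we ask

**Q3:** *Is there a formula for the minimax regret of each memory, and one algorithm that attains it?*

### 1.1 Our Contributions and Paper Roadmap

Let $w_k$ be the weight on the decision made $k$ stages ago. Put $W(z)=\sum_k w_kz^k$ and $\mu=\sum_k(k+1)w_k$, and define

$$J(\beta)=\mu+\frac{1+\beta^2}{2\pi}\int_{-\pi}^{\pi}\ln\left(\frac{|W(e^{i\omega})|^2+\beta^2}{1+\beta^2}\right)\frac{d\omega}{|1-e^{i\omega}|^2}.$$

Our main result (Theorem 5) answers **Q3**. Up to powers of $\ln T$, the minimax regret is

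$$\mu\ln n+\sup_{0<\beta\le1}\min\left\{\sqrt{J(\beta)\,T\ln n},\ \frac{J(\beta)\ln n}{\beta}\right\}.$$

Lags beyond about $T/\log_2n$ are first merged into one (Remark 6). The quantity $J(\beta)$ is the least quadratic cost of tracking a unit step when overcorrection has price $\beta^2$, which answers **Q2**. Evaluating the formula answers **Q1** (Corollary 7). For $H\lesssim T/\ln n$:

| Weights on lags $0,\dots,H-1$ | Minimax regret, up to powers of $\ln T$ |
|---|---|
| any non-increasing weights | $\sqrt{T\ln n}+\mu\ln n$ |
| triangular window | $\sqrt{T\ln n}+T^{1/3}(H\ln n)^{2/3}$ |
| $m$ uniform averages in series | $\sqrt{T\ln n}+T(H\ln n/T)^{m/(2m-1)}$ |
| $w_k\propto k+1$ | $\sqrt{HT\ln n}$ |

Section 2 sets up the problem. Section 3 develops our main tool, an algorithm that uses bounded inputs to collect a constant fraction of any sufficiently large drift in the costs. Section 4 turns this tool into a learner and proves the matching lower bound. It also treats multivariable plants (Theorem 8).

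### 1.2 Related Work

The usual approach to memory is to move slowly and pay for movement [Geulen et al. (2010); Anava et al. (2015)]. Here it gives $O(\sqrt{\mu T\ln n})$. Kumar et al. (2023) extend it to unbounded linear memory and show that it is tight for a worst-case instance. It is also tight for a pure delay [Weinberger and Ordentlich (2002)]. In contrast, our bounds match for each memory, and they can be polynomially smaller. Bhatia and Sridharan (2020) give non-constructive bounds for much more general dynamics.

In online control [Agarwal et al. (2019)], the closest work is that of Xu (2026). For general policy classes, Xu shows that control is equivalent to learning with switching costs, up to a factor that depends on the plant. That equivalence requires unconstrained inputs. We use the narrower steady-state benchmark (see Hebbar et al. (2026)), but we determine the dependence on the plant and impose hard input constraints. Asgari and Neely (2026) obtain matching rates for one constrained scalar storage model.

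Integral formulas for step tracking are classical [Toker et al. (2002); Chen et al. (2003); Hara and Bakhtiar (2006)]. Lemma 1 is a version of these and is not our contribution. What is new, to our knowledge, is that they determine adversarial regret under hard constraints.

Our algorithm uses history-dependent regularizers, as Hebbar and Langbort do, but applies them to forecasts of future costs. It chooses forecasts through a fixed point, as in defensive forecasting [Vovk et al. (2005)]. Its analysis adapts pathwise martingale inequalities [Acciaio et al. (2013); Beiglböck and Siorpaes (2015)]. Lemma 9 uses the trace potential of AdaGrad [Duchi et al. (2011)] and was suggested by the covariance bound for the self-balancing walk [Alweiss et al. (2021)].

## 2 Problem Setup

Fix known weights $w_0,\dots,w_{H-1}\ge0$ that sum to one. At stage $t$ the learner picks $v^t$ in the simplex $\Delta_n$, and the state is

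$$x^t=\sum_kw_kv^{t-k}.$$

We take $v^t$ uniform for $t\le0$. Uniform weights give the model of Hebbar and Langbort, apart from the convention for the first $H$ stages.

The learner pays $c^t(x^t)$, where $c^t$ is convex, and observes a subgradient $g^t\in[-1,1]^n$ at $x^t$. Its regret is

$$\mathcal R_T=\sum_{t=1}^Tc^t(x^t)-\min_{x\in\Delta_n}\sum_{t=1}^Tc^t(x).$$

Let $\mathcal R_T^*$ be the minimax expected regret of randomized learners against oblivious adversaries. Our lower bounds use linear costs. Our algorithms are deterministic and bound $\sum_t\langle g^t,x^t-x\rangle$ for every sequence, so they cover convex costs and adaptive adversaries.

We develop our tools for a more general object. A *plant* is a polynomial $W(z)=\sum_kW_kz^k$ with $W_k\in\mathbb R^{d'\times d}$ and $W(1)^\top W(1)=I$. Any injective $W(1)$ takes this form after a change of input coordinates. Using operator norms, put

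$$G=\sum_k\|W_k\|,\qquad \mu=\sum_k(k+1)\|W_k\|.$$

Averaging weights form a plant with $d=d'=G=1$. The constants $C$ and $1/c$ below depend only on $d$ and $G$, and polynomially so. In particular, they are absolute for averaging weights.

We identify a power series $F$ with its coefficients, and write $\|F\|_1=\sum_k\|F_k\|$ and $\|F\|_2^2=\sum_k\|F_k\|_{\mathrm F}^2$. Sequences are zero outside their stated range. For a sequence $f$, define

$$\hat f_t=\sum_kW_k^\top f_{t+k}\qquad(t\in\mathbb Z),$$

so that $\sum_t\langle f_t,(Wu)_t\rangle=\sum_t\langle\hat f_t,u_t\rangle$.

Suppose a target jumps by one unit and the input follows one stage later. The tracking error is

$$a(z)=\frac{W(1)-zW(z)}{1-z},\qquad a_k=\sum_{j\ge k}W_j.$$

Note that $\|a\|_1\le\mu$ and $\|a_k\|\le\min\{G,\mu/(k+1)\}$. Adding a $d\times d$ correction $r$ to the input changes the error to $a-zWr$. For $0<\beta\le1$ and an integer $N\ge2$, define

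$$J(\beta)=\min_r\ \|a-zWr\|_2^2+\beta^2\|r\|_2^2,$$

$$\gamma_N=\sup_{0<\beta\le1}\min\Big\{\sqrt{NJ(\beta)},\ J(\beta)/\beta\Big\},\qquad\Gamma_N=\mu+\gamma_N.$$

The function $J$ is non-decreasing. The coefficient $a_0$ cannot be corrected and $r=0$ is allowed, so $1\le J\le dG\mu$. In particular, $\gamma_N\ge\sqrt N$. We write $\Lambda=\ln(2+NG)$.

## 3 Going Beyond Slow Movement

### 3.1 Preliminaries on step tracking

We use the matrix Fejér–Riesz theorem [Rosenblatt (1958)]. It states that a matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $O^*O$ for a matrix polynomial $O$ invertible on $|z|\le1$. The factor is unique up to a constant unitary matrix on the left.

Let $O_\beta$ be the factor of $(W^*W+\beta^2I)/(1+\beta^2)$ with $O_\beta(1)=I$. By uniqueness, its coefficients are real. We write $\oint$ for the mean over the unit circle.

**Lemma 1.** *The minimizer in $J(\beta)$ is $r=(O_\beta^{-1}-I)/(1-z)$. Its error $e=a-zWr$ satisfies*

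$$\hat e_{j+1}=\beta^2r_j\qquad(j\ge0).\tag{1}$$

*Moreover,*

$$J(\beta)=\operatorname{tr}\big(W(1)^\top a(1)\big)+(1+\beta^2)\oint\frac1{|1-z|^2}\ln\det\frac{W^*W+\beta^2I}{1+\beta^2}.\tag{2}$$

**Proof.** Write $O=O_\beta$. The coefficients of $r$ decay geometrically, and $e=(W(1)-zWO^{-1})/(1-z)$. On the circle,

$$\bar zW^*e-\beta^2r=\frac{\bar zW^*W(1)+\beta^2I-(1+\beta^2)O^*}{1-z}.$$

The numerator is a polynomial in $\bar z$ that vanishes at $1$. The quotient therefore contains only negative powers of $z$. This is (1), which is the normal equation of the minimization. It also gives $J(\beta)=\langle e,a\rangle$.

Every summable sequence $(L_j)_{j\ge0}$ satisfies

$$W(1)^\top\sum_jL_j=\sum_ja_j^\top L_j+\sum_{j\ge1}\hat L_j.\tag{3}$$

Apply this to $e$, take traces, and use (1) and $r(1)=O'(1)$. We get

$$J(\beta)=\operatorname{tr}\big(W(1)^\top a(1)\big)-(1+\beta^2)\operatorname{tr}O'(1).$$

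Now let $F$ be a real polynomial with $F(1)=1$ and no zeros in $|z|\le1$. Write $\ln F=\sum_k\alpha_kz^k$. Since $\sum_k\alpha_k=0$, we have $\ln|F|^2=-\sum_k\alpha_k|1-z^k|^2$ on the circle. Since $\oint|1-z^k|^2/|1-z|^2=k$,

$$\oint\frac{\ln|F|^2}{|1-z|^2}=-F'(1).\tag{4}$$

Taking $F=\det O$ proves (2). ∎

The definition of $J$ controls only the energy of a correction, whereas our constraints hold at every stage. To pass from one to the other, we need a correction that factors. For a $d\times d$ series $F$, let $\|F\|_*$ be the infimum of $\sum_l\|X_l\|_2\|Y_l\|_2$ over finite representations $F=\sum_lX_lY_l$ by $d\times d$ series.

**Lemma 2.** *There is a correction $r=\phi+(1-z)\pi$ such that*

$$\|a-zWr\|_2\le\gamma_N/\sqrt N,\qquad\|\phi\|_2\le C\Lambda\sqrt\mu,\qquad\|\pi\|_*\le C\Lambda\gamma_N.$$

**Proof.** Let $\beta_j=2^{-j}$ and $J_j=J(\beta_j)$, with minimizer $r^{(j)}$. Let $j_*$ be the first $j\ge0$ with $J_j\ge N\beta_j^2$. Since $J\ge1$, we have $j_*\le C\Lambda$. By the definition of $\gamma_N$,

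$$\sqrt{NJ_{j_*}}\le\gamma_N,\qquad J_j/\beta_j\le\gamma_N\quad(j<j_*).$$

So $r=r^{(j_*)}$ has the required error.

Put $\phi_j=O_{\beta_{j+1}}(r^{(j+1)}-r^{(j)})$. The objective with parameter $\beta_{j+1}$, evaluated at $r^{(j)}$, equals $J_{j+1}+(1+\beta_{j+1}^2)\|\phi_j\|_2^2$. It is also at most $J_j$, so $\|\phi_j\|_2^2\le J_j$. By Lemma 1,

$$r^{(j+1)}-r^{(j)}=O_{\beta_{j+1}}^{-1}\phi_j=\phi_j+(1-z)r^{(j+1)}\phi_j.$$

For $j<j_*$ we have $\|r^{(j+1)}\|_2\|\phi_j\|_2\le2J_j/\beta_j\le2\gamma_N$. Take $\phi=r^{(0)}+\sum_{j<j_*}\phi_j$ and $\pi=\sum_{j<j_*}r^{(j+1)}\phi_j$, and use $J\le dG\mu$. ∎

### 3.2 The Follow-The-Regularized-Forecast Algorithm

Fix $N$ and a unit vector $\theta\in\mathbb R^d$. Put $\Gamma=\Gamma_N$ and

$$M=C_0\Lambda^{9/2}\Gamma,$$

where $C_0$ is any sufficiently large constant. Consider a game of $N$ stages. At stage $t$ the player picks $u_t\in[-1,1]^d$, then sees $g_t\in\mathbb R^{d'}$ with $\|g_t\|\le1$, and pays $\langle g_t,(Wu)_t\rangle$. The *drift* is

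$$S_t=\sum_{j\le t}\langle g_j,W(1)\theta\rangle.$$

We assume that $|S_t|\le M$ for all $t$. The goal is to make a profit whenever $|S_N|$ is of order $M$.

After stage $s$, the Follow-The-Regularized-Forecast (FTRF) algorithm holds a forecast $f^s=(f^s_t)_{t=1}^N$. Its entries lie in the unit ball, and $f^s_t=g_t$ for $t\le s$. It starts from $f^0=0$. The forecasts define

$$h^s=\widehat{f^s},\qquad A^s=\sum_{t=-\infty}^s\langle\theta,h^s_t\rangle=S_s+\sum_{k\ge1}\langle f^s_{s+k},a_k\theta\rangle,\qquad p^s=-\frac{A^s}{4M}.$$

Thus $|A^s-S_s|\le\mu$ and $|p^s|\le1/2$.

Let $\varphi(x)=\operatorname{sgn}(x)\ln(1+N|x|)$. For $t>s$ and each coordinate $i$, define the correction

$$\xi^s_{t,i}=-\frac1{4\Lambda}\Big[\varphi(h^s_{t,i})+\varphi\big(\max_{0\le j\le s}h^j_{t,i}\big)+\varphi\big(\min_{0\le j\le s}h^j_{t,i}\big)\Big].\tag{5}$$

The last two terms have opposite signs and $|h^j_{t,i}|\le G$, so $|\xi^s_{t,i}|\le1/2$.

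The *plan* $u^s$ agrees with the actual inputs for $t\le s$, and $u^s_t=p^s\theta+\xi^s_t$ for $s<t\le N$. The algorithm plays $u_{s+1}=u^s_{s+1}$, which lies in $[-1,1]^d$. Finally, put

$$y^s_t=(Wu^s)_t-p^sW(1)\theta,\qquad Q^s_t=\sum_{j=1}^s\|f^j_t-f^{j-1}_t\|^2,\qquad\lambda^s_t=\frac\Gamma N\exp\big(Q^{s-1}_t/8\big).$$

The forecast is chosen so that

$$\langle y^s_t-\lambda^s_tf^s_t,\ f'-f^s_t\rangle\le0\qquad\text{for all }s<t\le N\text{ and }\|f'\|\le1.\tag{6}$$

This holds at $s=0$. For $s\ge1$, view $-\xi^s_{t,i}$ as a function of $h^s_{t,i}$ with the past fixed. It is continuous and increasing, so it has a convex primitive $\Psi^s_{t,i}$. For a trial value $p$, let $f(p)$ maximize

$$\sum_{t=1}^s\langle\hat f_t,u_t\rangle-p\sum_{t=-\infty}^s\langle\hat f_t,\theta\rangle-\sum_{t=s+1}^N\Big(\frac{\lambda^s_t}2\|f_t\|^2+\sum_i\Psi^s_{t,i}(\hat f_{t,i})\Big)\tag{7}$$

over admissible forecasts. The objective is strongly concave, so $f(p)$ is unique and Lipschitz in $p$. The function $p+A^s(f(p))/(4M)$ is non-positive at $p=-1/2$ and non-negative at $p=1/2$. Take a root and set $f^s=f(p)$. The gradient of (7) in $f_t$ is then $y^s_t-\lambda^s_tf^s_t$, which gives (6).

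**Theorem 3 (FTRF Profit Bound).** *For every cost sequence with $\max_t|S_t|\le M$,*

$$\sum_{t=1}^N\langle g_t,(Wu)_t\rangle\le-\frac{S_N^2}{8M}+2d\,\Gamma.$$

**Proof.** Write $\Delta$ for the change from stage $s-1$ to stage $s$. The plan changes only at times $t>s$, so

$$\Delta\langle f^s,y^s\rangle=\langle\Delta f^s,y^{s-1}\rangle+\sum_{t>s}\langle h^s_t,\Delta\xi^s_t\rangle-A^s\Delta p^s.$$

The total cost equals $\langle f^N,y^N\rangle+p^NA^N$, and $A^N=S_N$. Summation by parts gives

$$p^NA^N-\sum_sA^s\Delta p^s=\sum_sp^{s-1}\Delta A^s=-\frac{S_N^2}{8M}+\frac1{8M}\sum_s(\Delta A^s)^2.$$

The total cost is therefore

$$-\frac{S_N^2}{8M}+\underbrace{\sum_s\langle\Delta f^s,y^{s-1}\rangle}_{(A)}+\underbrace{\sum_s\sum_{t>s}\langle h^s_t,\Delta\xi^s_t\rangle}_{(B)}+\underbrace{\frac1{8M}\sum_s(\Delta A^s)^2}_{(C)}.$$

Let $Q_t=Q^t_t$ and $Q^*=\max_tQ_t$, and put

$$\mathcal V=\sum_{t=1}^N\sum_{i=1}^d\Big[\Big(\sum_{s<t}(\Delta h^s_{t,i})^2\Big)^{1/2}+\max_{s<t}|h^s_{t,i}|\Big].$$

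Appendix B proves that

$$(A)\le\Gamma-\frac\Gamma{2N}\sum_te^{Q_t/8},\qquad(B)\le d-\frac{\mathcal V}{12\Lambda},$$

$$(C)\le\frac CM\Big(\Lambda^3\Gamma\sqrt{1+Q^*}\,\mathcal V+\frac{\Lambda^2\Gamma^2}N\sum_tQ_t\Big).$$

If $Q^*\le16\ln N$, then for large $C_0$ the negative parts of $(A)$ and $(B)$ absorb $(C)$. Otherwise, the negative part of $(A)$ has size at least $\Gamma N/2$. Since $|\Delta A^s|\le3\mu$, we have $(C)\le9N\mu^2/(8M)\le\Gamma N/2$. In both cases $(A)+(B)+(C)\le\Gamma+d\le2d\Gamma$. ∎

FTRF runs in polynomial time. Each stage is a bisection in the scalar $p$ around the convex program (7), and $\ln(\lambda^s_t/\lambda^0_t)\le N/2$. Exponentially small errors are therefore attainable in polynomial time. An error $\varepsilon$ in (6) or in the equation for $p^s$ adds only $O((N^2+N\mu)\varepsilon)$ to the bound.

## 4 FTRF for Weighted-Average Dependent Costs

We return to averaging weights. Let $n\ge2$, $\nu=\lfloor\log_2n\rfloor$ and $N=\lfloor T/\nu\rfloor$.

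### 4.1 Designing the Master Algorithm

We run exponential weights lazily, updating an action's weight only when its relative cost has drifted by $M/2$. Each action also runs a scalar copy of FTRF, with $\theta=1$. The profit of that copy pays for the update.

**Algorithm 1.** Put $\epsilon=1/800$ and $\eta=\epsilon/M$. Start with weights $b_i=1/n$, drifts $S_i=0$ and a counter $D=0$. At each stage $t$:

1. Let $q^t=b/\|b\|_1$, and let $u^t_i\in[-1,1]$ be the input of action $i$'s copy of FTRF. With $\mathbf 1_i$ the $i$th basis vector, play
$$v^t=q^t+\sum_i\frac{b_iu^t_i}4(\mathbf 1_i-q^t).$$
2. Feed $\ell^t_i=\frac12(g^t_i-\langle q^t,g^t\rangle)$ to copy $i$, and add it to $S_i$.
3. For each $i$ with $|S_i|\ge M/2$, add $b_i$ to $D$ and *close* the epoch of $i$. This means setting $b_i\leftarrow b_ie^{-\eta S_i}$, then $S_i\leftarrow0$, and restarting copy $i$.
4. End the current *phase* if $D\ge1$, if the phase has lasted $N$ stages, or if $t=T$. In that case close all remaining epochs, normalize $b$, and set $D\leftarrow0$.

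### 4.2 The Challenge of Unexploitable Trends

Before analyzing the algorithm, we show what no learner can avoid. By (1), the optimal tracking error is nearly orthogonal to everything that later inputs can produce. Costs of this shape have a predictable drift from which the learner cannot profit.

**Claim 4.** *Consider any plant, inputs $v^t$ in the unit ball, and $0<\delta\le1$. For each $\beta\in(0,1]$ there are a unit vector $\theta$ and symmetric random costs $g^1,\dots,g^N$ of norm at most one such that every learner has*

$$\mathbb E\Big[\sum_t\langle g^t,(Wv)^t\rangle+\delta\Big|\sum_t\langle g^t,W(1)\theta\rangle\Big|\Big]\ge\frac{\frac{\delta^2}{40d}\min\{\sqrt{NJ(\beta)},J(\beta)/\beta\}-6\mu}{\sqrt{2\ln(2N)}}.$$

*For averaging weights with $H\le N$ and $\delta=1$, there are also such costs for which the left side is at least $\mu$. In both statements, the inputs before stage $1$ may be any points of the unit ball independent of the costs.*

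**Proof.** Let $(r,e)$ be optimal for $\beta$. Choose a basis vector $\theta$ with

$$I:=\|e\theta\|_2^2+\beta^2\|r\theta\|_2^2\ge J(\beta)/d.$$

By (1), $\langle e\theta,a\theta\rangle=I$, and hence $\sqrt I\le\|a\theta\|_2\le\mu$. Put

$$m=\big\lfloor\delta^2\min\{N,I/\beta^2\}/100\big\rfloor.$$

If $m=0$, the claimed bound is negative and zero costs suffice. Otherwise let $\chi_j=(1-j/m)_+$ and $L_j=\chi_je_j\theta/\sqrt I$, so that $\|L\|_2\le1$. Since $\sum_j(j/m)\|a_j\|^2\le\mu^2/m$,

$$\langle L,a\theta\rangle\ge\sqrt I-\mu/\sqrt m.$$

By (1) and $|\chi_{j+k}-\chi_j|\le k/m$,

$$\varrho:=\Big(\sum_{j\ge1}\|\hat L_j\|^2\Big)^{1/2}\le\beta+\mu/m.$$

Take independent uniform signs $\sigma_1,\dots,\sigma_m$, and first consider $g^t=\sum_s\sigma_sL_{t-s}$. These costs vanish for $t\ge2m$. Allow $v^t$ to depend on all $\sigma_s$ with $s<t$. The learner's expected cost is

$$\mathbb E\sum_t\Big\langle v^t,\sum_{s<t}\sigma_s\hat L_{t-s}\Big\rangle\ge-2m\varrho.$$

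By (3), $\sum_j\langle L_j,W(1)\theta\rangle\ge\langle L,a\theta\rangle-\sqrt m\varrho$. Also $\mathbb E|\sum_s\sigma_s|\ge\sqrt m/2$, by comparing the second and fourth moments. The expectation in the claim is thus at least

$$\frac\delta2\sqrt{mI}-\frac52m\beta-3\mu\ \ge\ \frac\delta4\sqrt{mI}-3\mu\ \ge\ \frac{\delta^2}{40}\min\{\sqrt{NI},I/\beta\}-4\mu.$$

It remains to bound the costs. A sum of Hilbert-space vectors with independent uniform signs and total squared norm at most one has norm above $x$ with probability at most $2e^{-x^2/2}$ [Pinelis (1994)]. Project each $g^t$ onto the ball of radius $\sqrt{2\ln(2N)}$. The expected total displacement is at most $1$, so the expectation falls by at most $G+1\le2\mu$. Rescaling proves the first statement.

For the second, let $g^t=\sigma$ for all $t$, with a single random sign. Inputs up to stage $1$ are independent of $\sigma$, so $\mathbb E[\sigma x^t]\ge-(1-a_{t-1})$. The left side is at least $\sum_{k<N}a_k=\mu$. ∎

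### 4.3 Regret Analysis

We can now prove the main result.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all weights and all $n,T$ with $N\ge\max\{H,2\}$,*

$$\frac{c\,\Gamma_N\ln n}{\sqrt{\ln N}}\ \le\ \mathcal R^*_T\ \le\ C\,\Gamma_N\ln n\,(\ln N)^{9/2}.$$

*Algorithm 1 attains the upper bound on every cost sequence.*

**Proof.** *Lower bound.* Label the actions by vectors in $\{\pm1\}^\nu$, using every label. Take $\nu$ consecutive blocks of $N$ stages, with zero costs afterwards. In block $j$, draw a fresh scalar sequence from Claim 4 with $\delta=1$. Each action pays this sequence times the $j$th bit of its label.

Some action has the best sign in every block. In block $j$ the learner plays the scalar game, with input equal to the mean of the $j$th bit under $v^t$. Hence

$$\mathcal R^*_T\ge\nu\max\Big\{\mu,\ \frac{\gamma_N/40-6\mu}{\sqrt{2\ln(2N)}}\Big\}\ge\frac{c\,\nu\,\Gamma_N}{\sqrt{\ln N}}.$$

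*Feasibility.* Always $|S_i|\le M/2+1\le M$, so $|\eta S_i|\le\epsilon$. Call the value of $b_i$ during an epoch the *weight* of that epoch. Consider

$$\Phi=\sum_ib_i(1-\eta S_i).$$

It equals $1$ at the start of a phase. Step 2 leaves it unchanged, because $\sum_ib_i\ell^t_i=0$. Closing an epoch raises it by $b_i(e^{-\eta S_i}-1+\eta S_i)\in[0,\epsilon^2b_i]$.

Before each stage $D<1$, so $\Phi\in[1,1+\epsilon^2]$ and $\|b\|_1\in[1/2,2]$. It follows that $v^t_i\ge q^t_i(1-\|b\|_1/2)\ge0$, and so $v^t\in\Delta_n$.

The epochs of one phase have total weight at most $3$. Indeed, those closed before its last stage weigh less than $1$, and the others weigh at most $2$. In particular, each normalizing factor is at most $1+3\epsilon^2$.

*Upper bound.* Let $P$ be the number of phases, and let $P_1$ count those that end with $D\ge1$. Then $P-P_1\le T/N+1\le2\nu+1$.

Write $\alpha^t_i=b_iu^t_i/4$, with $b_i$ taken at stage $t$, so that $\sum_i|\alpha^t_i|\le1/2$. For $t\le0$, set $\alpha^t=0$ and $q^t=q^1$. For $s\le t$,

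$$\langle g^t,v^s\rangle=\langle g^t,q^t\rangle+2\sum_i\alpha^s_i\ell^t_i+\Big(1-\sum_i\alpha^s_i\Big)\langle g^t,q^s-q^t\rangle.$$

We multiply by $w_{t-s}$, sum over $s$ and $t$, and bound the three terms.

The final normalized weight of any action $i$ is at most one, so $-\eta\sum_t\ell^t_i\le\ln n+3\epsilon^2P$. The first term therefore exceeds the cost of action $i$ by at most

$$(2M/\epsilon)\ln n+6\epsilon MP.$$

For the second term, consider an epoch of weight $b$ and final drift $S$. It lasts at most $N$ stages, so Theorem 3 applies to its costs padded with zeros. Its inputs incur cost at most $\mu$ after it ends. It thus contributes at most $\frac b2\big(3\Gamma_N-S^2/(8M)\big)$. Epochs closed in Step 3 have $|S|\ge M/2$, so the second term is at most

$$\tfrac92\Gamma_NP-MP_1/64.$$

For the third term, closing an epoch changes $b_i$ by at most $2\epsilon b_i$. Also $\|q'-q\|_1\le2\|b'-b\|_1/\|b\|_1$. So $q$ moves by at most $24\epsilon$ in each phase. The third term is at most

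$$\tfrac32\mu\sum_t\|q^{t+1}-q^t\|_1\le\mu P.$$

For $C_0\ge800$ we have $6\epsilon M+6\Gamma_N\le M/64$. Adding the three bounds gives

$$\mathcal R_T\le1600M\ln n+\frac M{64}(P-P_1)=O(M\ln n).\qquad∎$$

**Remark 6.** The condition $H\le N$ loses no generality. Given longer or infinite weights, move all the mass at lags $\ge N-1$ to lag $N-1$, and compute $\mu$ and $\Gamma_N$ from the result. That mass is at most $\mu/N$, so the total linearized cost changes by at most $2T\mu/N\le4\nu\mu$. In the lower bound, those lags multiply inputs that are independent of the current block, so they contribute nothing in expectation. Theorem 5 thus holds for all weights whenever $N\ge2$.

Appendix A evaluates $\Gamma_N$ for three families. Below, $\tilde\Theta$ hides powers of $\ln N$, and in (iii) also constants depending on $m$.

**Corollary 7.** *Let $N\ge\max\{H,2\}$.*

*(i) If $w_0\ge\dots\ge w_{H-1}$, then $\mathcal R^*_T=\tilde\Theta\big(\sqrt{T\ln n}+\mu\ln n\big)$.*

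*(ii) If $w_0\le\dots\le w_{H-1}$, then $\mathcal R^*_T=\tilde\Theta\big(\sqrt{(2\mu-H)T\ln n}+H\ln n\big)$.*

*(iii) If $w$ is the $m$-fold convolution of a uniform window, then*

$$\mathcal R^*_T=\tilde\Theta\Big(\sqrt{T\ln n}+T(H\ln n/T)^{m/(2m-1)}\Big).$$

For example, fix $n$ and let $H=\sqrt T$. Up to logarithms, linearly decreasing weights have regret $T^{1/2}$, triangular weights have regret $T^{2/3}$, and linearly increasing weights have regret $T^{3/4}$. All three have mean lag of order $H$.

### 4.4 Plants with Saturating Inputs

Now let $W$ be any plant, and let $\mathbb B$ be the Euclidean unit ball. The inputs are restricted to a set $\mathcal U$ and vanish before stage $1$. The learner pays $c^t((Wv)^t)$, where $c^t$ is convex and $1$-Lipschitz. It competes with the steady states $W(1)v$, for $v$ in a compact convex set $\mathcal K$. We assume a margin $\delta>0$:

$$\delta\mathbb B\subseteq\mathcal K,\qquad\mathcal K+\delta\mathbb B\subseteq\mathcal U\subseteq\mathbb B.$$

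This covers every known stable linear system with injective steady-state gain. Merging the tail of its impulse response into lag $T$ leaves the game unchanged. Additive disturbances only translate the costs, and costs on the input are handled by including the input in the output.

**Theorem 8.** *For $T\ge2$, the minimax regret of this game satisfies*

$$\frac{\delta^2\gamma_T/(40d)-6\mu}{\sqrt{2\ln(2T)}}\ \le\ \mathcal R^*_T\ \le\ \frac C\delta(\gamma_T+\mu)(\ln T)^{9/2}.$$

*A deterministic polynomial-time algorithm attains the upper bound. The constant $C$ does not depend on the memory length or on the state and output dimensions.*

**Proof.** The lower bound is Claim 4 with $N=T$ and comparators $\pm\delta\theta$.

For the upper bound, take $N=T$, $\epsilon=\delta d^{-3/2}$ and $\eta=\epsilon/(128M)$. In each epoch, hold a base point $q\in\mathcal K$, initially $0$. Run $d$ fresh copies of FTRF on the subgradients, one for each basis vector $\theta$. Play $q$ plus $\epsilon$ times the sum of their inputs. This point lies in $\mathcal U$.

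Let $S$ be the sum of $W(1)^\top g^t$ over the current epoch. When $\|S\|\ge M/2$, end the epoch and replace $q$ by the projection of $q-\eta S$ onto $\mathcal K$.

Suppose $P$ epochs are completed. Projected gradient descent has regret at most $1/(2\eta)+\frac\eta2\sum\|S\|^2$ [Zinkevich (2003)], and $\|S\|\le M$. Each change of $q$ causes a transient of cost at most $\mu\eta M$. Each copy of FTRF obeys Theorem 3 and incurs cost at most $\sqrt d\mu$ after its epoch. So

$$\mathcal R_T\le\frac1{2\eta}+(P+1)\Big[\frac{\eta M^2}2+\mu\eta M+3\epsilon d^2\Gamma_T\Big]-P\,\frac{\epsilon M}{32}.$$

For large $C_0$ the bracket is at most $\epsilon M/32$. Hence $\mathcal R_T\le65M/\epsilon$. ∎

## 5 Conclusions & Future Work

We showed that a quadratic step-tracking problem determines the minimax regret of learning through any weighted average, although the costs are adversarial and the constraints are hard. The shape of a memory can change the regret by a polynomial factor at a fixed length.

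Some gaps remain. The bounds of Theorem 5 differ by a factor of order $(\ln N)^5$. Theorem 8 also leaves an additive term of order $\mu$ and polynomial factors in $d$, $G$ and $1/\delta$. FTRF solves convex programs over the whole remaining horizon, and a recursive implementation would be more practical. It would also be interesting to find a similar formula when the benchmark is a class of feedback policies.

## Appendix A. Some useful lemmas and estimates

**Lemma 9.** *Let $n_1,\dots,n_N$ be vectors with $\|n_s\|^2\le2$, and let $Z=Z'+Z''$ have columns $\zeta_1,\dots,\zeta_N$. Suppose that $\sum_{j\le s}\langle n_s,\zeta_j\rangle^2\le K^2$ for every $s$. Then*

$$\sum_s\langle n_s,\zeta_s\rangle^2\le5K\|Z'\|_{\mathrm{nuc}}+3\|Z''\|_{\mathrm F}^2,$$

*where $\|\cdot\|_{\mathrm{nuc}}$ is the sum of the singular values.*

**Proof.** We may assume $K>0$. Let $X_s=(K^2I+\sum_{j\le s}\zeta_j\zeta_j^\top)^{1/2}$. Then $n_s^\top X_sn_s\le\|n_s\|\|X_sn_s\|\le\sqrt6K$. By Cauchy–Schwarz and the concavity of $Y\mapsto\operatorname{tr}Y^{1/2}$,

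$$\langle n_s,\zeta_s\rangle^2\le\sqrt6K\,\zeta_s^\top X_s^{-1}\zeta_s\le2\sqrt6K(\operatorname{tr}X_s-\operatorname{tr}X_{s-1}).$$

Sum over $s$, and use

$$\operatorname{tr}X_N=\big\|[KI,\ Z]\big\|_{\mathrm{nuc}}\le\|Z'\|_{\mathrm{nuc}}+\big\|[KI,\ Z'']\big\|_{\mathrm{nuc}}\le\|Z'\|_{\mathrm{nuc}}+\operatorname{tr}X_0+\frac{\|Z''\|_{\mathrm F}^2}{2K}.\qquad∎$$

**Lemma 10.** *Let $W=V^m$, where $V$ has non-increasing, non-negative coefficients that sum to one. Then $J(\beta)\le1+Cm\beta^{1/m}\mu\ln(2\mu)$.*

**Proof.** The polynomial

$$F=(1-z)V=\sum_{k\ge1}(V_{k-1}-V_k)(1-z^k)$$

has positive real part in the open disk, so $W$ has no zeros there. Apply (4) to $W(\rho z)/W(\rho)$ and let $\rho\uparrow1$. The integrands converge uniformly near $z=1$ and in $L^1$ elsewhere. This gives $\oint\ln|W|^2/|1-z|^2=1-\mu$. The logarithm in (2) is non-positive, so

$$J(\beta)\le1+\oint\frac1{|1-z|^2}\ln\frac{1+\beta^2/|W|^2}{1+\beta^2}.$$

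Write $z=e^{i\omega}$. For $|\omega|\le1/(2\mu)$ we have $|W|\ge1/2$. There the logarithm is at most

$$4\beta^2(1-|W|^2)\le4\beta^2\sum_kw_k|1-z^k|^2.$$

This range contributes at most $4\beta^2\mu$.

Cover the rest of the circle by $O(\ln(2\mu))$ sets $\pi\epsilon<|\omega|\le2\pi\epsilon$, with $\epsilon=2^{-j}\in[1/(4\pi\mu),1/2]$. On such a set, $2\epsilon\le|1-z|\le2\pi\epsilon$. With $\alpha=\beta^{1/m}$, the logarithm is at most

$$m\ln(1+\alpha^2/|V|^2)\le2mU,\qquad U=\ln\left|1+2\pi\alpha\epsilon/F\right|.$$

The function $U$ is non-negative and harmonic in the disk. By Fatou's lemma, the Poisson integral of its boundary values at $1-\epsilon$ is at most $U(1-\epsilon)\le2\pi\alpha/V(1-\epsilon)$. The Poisson kernel is at least $c/\epsilon$ on the set, so the set contributes at most $Cm\alpha/(\epsilon V(1-\epsilon))$.

By Markov's inequality, the first $\lceil2\mu\rceil$ coefficients of $V$ have mass at least $1/2$. By monotonicity, the first $1/\epsilon$ have mass at least $c/(\epsilon\mu)$. Hence $V(1-\epsilon)\ge c/(\epsilon\mu)$, and each set contributes at most $Cm\alpha\mu$. ∎

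Let $B_k=(1+z+\dots+z^{k-1})/k$ denote the uniform window.

**Proof of Corollary 7.** Suppose $J(\beta)\le D+K\beta^{1/m}$ for all $\beta$. For each $\beta$, either $J\le2D$ or $J\le2K\beta^{1/m}$. In the second case, bound the minimum of $\sqrt{NJ}$ and $J/\beta$ by their geometric mean with weights $\frac{2m-2}{2m-1}$ and $\frac1{2m-1}$. This gives

$$\gamma_N\le\sqrt{2DN}+N(2K/N)^{m/(2m-1)}.\tag{8}$$

Lemma 10, (8) and Theorem 5 prove the upper bounds in (i) and (iii). The lower bound in (i) follows from $\Gamma_N\ge\mu+\sqrt N$.

For (ii), reverse the weights. This preserves $|W|$ on the circle and replaces $\mu$ by $H+1-\mu$. By (2), it lowers $J$ by exactly $2\mu-H-1$. Lemma 10 then gives

$$2\mu-H\le J(\beta)\le2\mu-H+C\beta H\ln(2H).$$

Now use (8), $\gamma_N\ge\sqrt{(2\mu-H)N}$ and $\mu\ge H/2$.

For the lower bound in (iii), let $W=B_h^m$. Minimizing separately at each frequency gives

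$$J(\beta)\ge\oint\frac{\beta^2|a|^2}{|W|^2+\beta^2}.$$

For $|\omega|\ge2\pi/(h\beta^{1/m})$ we have $|W|\le\beta/2$, and the integrand is at least $1/(5\omega^2)$. Together with $J\ge1$, this shows $J(\beta)\ge ch\beta^{1/m}$. Taking $\beta=(h/N)^{m/(2m-1)}$ yields $\gamma_N\ge cN(h/N)^{m/(2m-1)}$. ∎

## Appendix B. Bounding terms (A), (B) and (C)

### B.1 Bounding term (A)

Fix $t$ and drop it from the notation. The entry $f^s$ stops changing at $s=t$. For $0\le s<t$, condition (6) gives

$$\langle\Delta f^{s+1},y^s\rangle\le\lambda^s\langle\Delta f^{s+1},f^s\rangle=\frac{\lambda^s}2\Big(\|f^{s+1}\|^2-\|f^s\|^2-\Delta Q^{s+1}\Big).$$

Since $\lambda^s$ is non-decreasing, summation by parts gives

$$\sum_s\lambda^s\big(\|f^{s+1}\|^2-\|f^s\|^2\big)\le\lambda^{t-1}\le\frac\Gamma Ne^{Q_t/8}.$$

Since $Q^{s+1}\le Q^{s-1}+8$,

$$\sum_s\lambda^s\Delta Q^{s+1}\ge\frac\Gamma{eN}\int_0^{Q_t}e^{x/8}\,dx\ge\frac{2\Gamma}N\big(e^{Q_t/8}-1\big).$$

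So time $t$ contributes at most $\frac\Gamma N\big(1-\frac12e^{Q_t/8}\big)$. Summing over $t$ proves the bound.

### B.2 Bounding term (B)

Fix $(t,i)$, and write $x_s=h^s_{t,i}$ for $0\le s<t$. Put

$$\varsigma^2=\sum_s(\Delta x_s)^2,\qquad x^*=\max_s|x_s|,\qquad X=x^*+1/N.$$

Since $\varphi'(x)=1/(|x|+1/N)$,

$$x_s\Delta\varphi(x_s)=\int_{x_{s-1}}^{x_s}x\varphi'(x)\,dx+\int_{x_{s-1}}^{x_s}(x_s-x)\varphi'(x)\,dx\ge\int_{x_{s-1}}^{x_s}x\varphi'(x)\,dx+\frac{(\Delta x_s)^2}{2X}.$$

The integrals on the right telescope to a non-negative number, because $x_0=0$.

When the running maximum or minimum changes, its new value is $x_s$. So the increments of the other two terms in the bracket of (5), multiplied by $x_s$, sum to at least

$$\int_0^{x^*}x\varphi'(x)\,dx\ge\frac{x^*-1/N}2.$$

Finally, $\varsigma^2/(2X)+X/2\ge\max\{\varsigma,X/2\}\ge(\varsigma+x^*)/3$. Hence

$$-4\Lambda\sum_sx_s\Delta\xi^s_{t,i}\ge\frac{\varsigma^2}{2X}+\frac X2-\frac1N\ge\frac{\varsigma+x^*}3-\frac1N.$$

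Summing over the $dN$ pairs $(t,i)$ proves the bound.

### B.3 Bounding term (C)

For a $d'\times d$ series $F$ and $j\le s$, define

$$[F]_{s,j}=\sum_{t\ge s}\langle\Delta f^j_t,F_{t-s}\theta\rangle.$$

Since $\Delta f^s$ vanishes before time $s$,

$$\Delta A^s=[a]_{s,s}+\langle\theta,h^{s-1}_s\rangle,\qquad\text{and}\qquad\sum_s\langle\theta,h^{s-1}_s\rangle^2\le G\mathcal V.\tag{9}$$

We first show that any decomposition $F=zW\rho+E$ gives

$$\sum_s[F]_{s,s}^2\le5\|F\|_1\|\rho\|_*\sqrt{Q^*}\,\mathcal V+3\|E\|_2^2\sum_tQ_t.\tag{10}$$

Take a representation $\rho=\sum_lX_lY_l$ of cost $\kappa=\sum_l\|X_l\|_2\|Y_l\|_2$. Rescale its factors so that $\sum_l\|Y_l\|_2^2\le1$ and $\sum_l\|X_l\|_2^2\le\kappa^2$. Define vectors indexed by $l$ and by $k\in\{1,\dots,N\}$:

$$\mathbf y_s=(Y_{l,k-s}\theta)_{l,k},\qquad\mathbf x_{t,i}=(X_{l,t-1-k}^\top\mathbf 1_i)_{l,k}.$$

Then $\|\mathbf y_s\|\le1$ and $\|\mathbf x_{t,i}\|\le\kappa$. Also $\langle\mathbf y_s,\mathbf x_{t,i}\rangle=(\rho_{t-s-1}\theta)_i$, which vanishes for $t\le s$. In a direct sum, put

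$$n_s=\mathbf y_s\oplus\frac{(E_{t-s}\theta)_{t=1}^N}{\|E\|_2},\qquad\zeta_j=\Big(\sum_{t>j}\sum_i\Delta h^j_{t,i}\,\mathbf x_{t,i}\Big)\oplus\|E\|_2\,\Delta f^j.$$

The second component is omitted if $E=0$. For $j\le s$,

$$\langle n_s,\zeta_j\rangle=\sum_{t>s}\langle\Delta h^j_t,\rho_{t-s-1}\theta\rangle+[E]_{s,j}=[F]_{s,j}.$$

By Minkowski's inequality, $\big(\sum_{j\le s}[F]_{s,j}^2\big)^{1/2}\le\|F\|_1\sqrt{Q^*}$.

Let $Z'$ and $Z''$ collect the first and second components of the $\zeta_j$. The matrix $Z'$ is a sum of rank-one matrices indexed by $(t,i)$, so $\|Z'\|_{\mathrm{nuc}}\le\kappa\mathcal V$. Also $\|Z''\|_{\mathrm F}^2=\|E\|_2^2\sum_tQ_t$. Lemma 9 now gives (10).

We apply (10) one frequency band at a time. Let $\psi_k=B_k-B_{2k}=\frac12(1-z^k)B_k$. Then

$$\|\psi_k\|_1=1,\qquad\|\psi_k\|_2\le k^{-1/2},\qquad\|(1-z)\psi_k\|_1=\frac2k,\qquad\Big\|\frac{\psi_k}{1-z}\Big\|_1=\frac k2.$$

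Let $K$ be the least power of two with $K\ge N$. Then

$$a=B_Ka+\sum_{k=1,2,4,\dots,K/2}\psi_ka.$$

For $F=B_Ka$, take $\rho=0$ and $E=F$. Here $\|E\|_2\le C\mu/\sqrt N$.

For $F=\psi_ka$, take $r$ from Lemma 2, and let $\rho=\psi_kr$ and $E=\psi_k(a-zWr)$. Then $\|E\|_2\le\gamma_N/\sqrt N$, and

$$\|F\|_1\le\min\{\mu,Gk\},\qquad\|\rho\|_*\le\|\psi_k\phi\|_*+\|(1-z)\psi_k\pi\|_*\le C\Lambda\Big(\sqrt{\frac\mu k}+\frac{\gamma_N}k\Big).$$

Hence $\|F\|_1\|\rho\|_*\le C\Lambda\Gamma$ for every $k$.

There are $O(\Lambda)$ bands, so the triangle inequality in $\ell_2$ gives

$$\sum_s[a]_{s,s}^2\le C\Lambda^2\Big(\Lambda\Gamma\sqrt{Q^*}\,\mathcal V+\frac{\Gamma^2}N\sum_tQ_t\Big).$$

Together with (9), this is the required bound on $(C)$.

## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*.
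- N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh (2019). Online control with adversarial disturbances. *ICML*.
- R. Alweiss, Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- O. Anava, E. Hazan and S. Mannor (2015). Online learning for adversaries with memory: price of past mistakes. *NeurIPS*.
- K. Asgari and M. J. Neely (2026). Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.
- M. Beiglböck and P. Siorpaes (2015). Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*.
- K. Bhatia and K. Sridharan (2020). Online learning with dynamics: a minimax perspective. *NeurIPS*.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- J. Chen, S. Hara and G. Chen (2003). Best tracking and regulation performance under control energy constraint. *IEEE Transactions on Automatic Control*.
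- J. Duchi, E. Hazan and Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- S. Geulen, B. Vöcking and M. Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- S. Hara and T. Bakhtiar (2006). $H_2$ tracking performance limitations for SIMO feedback systems: a unified approach to control input penalty case. Report METR 2006-33, University of Tokyo.
- V. Hebbar and C. Langbort (2023). Online decision making with history-average dependent costs (extended). arXiv:2312.06641.
- V. Hebbar, S. Hutchinson, M. Alizadeh and C. Langbort (2026). Steady-state based approach to online non-stochastic control. arXiv:2604.17686.
- R. Kumar, S. Dean and R. Kleinberg (2023). Online convex optimization with unbounded memory. *NeurIPS*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
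- M. Rosenblatt (1958). A multi-dimensional prediction problem. *Arkiv för Matematik*.
- O. Toker, J. Chen and L. Qiu (2002). Tracking performance limitations in LTI multivariable discrete-time systems. *IEEE Transactions on Circuits and Systems I*.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- M. Weinberger and E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
- Y. Xu (2026). Online control via counterfactual tracking. arXiv:2607.13029.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
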